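\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}

\title{Explicit Worst Cases for Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projections, sparse or dense, are known to have optimal dimension on some data sets, but the proofs are counting arguments and name no such set. This work proves optimality on concrete data. First, every matrix that preserves all $k$-sparse vectors in $\R^n$ with distortion $\epsilon$ has $\Omega(\min\{n,\epsilon^{-2}k\log(\e n/k)\})$ rows once $k\geqslant\log(1/\epsilon)$. This determines the number of measurements needed for the restricted isometry property in all three parameters, and the threshold on $k$ is of the right order. Second, we construct an explicit set of $N$ points on which every map, linear or not, needs $\Omega(\epsilon^{-2}\log N)$ dimensions. To our knowledge it is the first explicit set for which the Johnson--Lindenstrauss Lemma is known to be tight.
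\end{abstract}

\section{Introduction}

\subsection{Contribution}

A map $f:X\to\R^m$ on a set $X\subset\R^n$ has \emph{distortion} $\epsilon$ if
\begin{align}\label{eq:JL}
(1-\epsilon)\|x-y\|^2\leqslant\|f(x)-f(y)\|^2\leqslant(1+\epsilon)\|x-y\|^2,\qquad x,y\in X.
\end{align}
Random projections achieve this with $m=O(\epsilon^{-2}\log|X|)$~\cite{JL}, even when they are sparse~\cite{KN}. Skorski~\cite{Skorski} measures sparse projections against the impossibility result of Burr, Gao and Knoll~\cite{BGK}. That result constrains only a random matrix chosen \emph{before the data are seen}. It leaves open whether a map designed for a given data set could use fewer dimensions.

We answer this for matrices on \emph{sparse vectors}, the inputs for which sparse projections were designed.

\begin{theorem}[Optimal Dimension of Restricted Isometries]\label{thm:rip}
Let $2\leqslant k\leqslant n$ and $0<\epsilon\leqslant\frac12$. Suppose that a real $m\times n$ matrix $A$ satisfies
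\begin{align}\label{eq:rip}
(1-\epsilon)\|x\|^2\leqslant\|Ax\|^2\leqslant(1+\epsilon)\|x\|^2
\end{align}
for all $x$ with at most $k$ non-zero entries. Then, with an absolute constant $c>0$,
\begin{align}\label{eq:ripbound}
m\geqslant c\cdot\min\left\{n,\ \frac{k\log(\e n/k)}{\epsilon^2}\cdot\frac{k}{k+\log(1/\epsilon)}\right\}.
\end{align}
\end{theorem}

Condition \eqref{eq:rip} is the restricted isometry property (RIP) of compressed sensing. Random projections satisfy it with $O(\epsilon^{-2}k\log(\e n/k))$ rows~\cite[Chapter 9]{FR}, and the identity satisfies it with $n$ rows. So for $k\geqslant\log(1/\epsilon)$ the least possible number of rows is
\begin{align}\label{eq:theta}
\Theta\left(\min\left\{n,\ \epsilon^{-2}k\log(\e n/k)\right\}\right).
\end{align}

The second result drops linearity. Its hard set is a union of pieces of $k$-dimensional lattices.

\begin{theorem}[Explicit Incompressible Set]\label{thm:explicit}
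There is an absolute constant $C\geqslant1$ such that for all $2\leqslant k\leqslant n$ the set $X\subset\mathbb{Z}^n$ built by Algorithm~\ref{alg:main} has at most $C^kn^8$ points, and every map $f:X\to\R^m$ with distortion $\epsilon$ satisfies
\begin{align}\label{eq:explicit}
m\geqslant n\left(1-C\epsilon\sqrt{n/k}\right).
\end{align}
\end{theorem}

Below, $\mathcal{S}(a\times b,t)$ is the standard list of $a\times b$ sign matrices with $t$-wise independent entries, recalled in Section~\ref{sec:prelim}.

\medskip
\begin{algorithm}[H]
\caption{Construction of the Hard Set}\label{alg:main}
\SetKwInOut{Input}{inputs}\SetKwInOut{Output}{output}
\Input{data dimension $n$, lattice dimension $k$.}
\Output{a set $X\subset\mathbb{Z}^n$.}
$p\gets\lceil\log_2k\rceil$\;
\eIf{$n\leqslant k^2$}{$\mathcal{W}\gets\mathcal{S}(n\times k,2p)$\;}
{$\mathcal{W}\gets$ the list of all products $HR$ with $H\in\mathcal{S}(n\times k^2,4)$ and $R\in\mathcal{S}(k^2\times k,2p)$\;}
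\KwRet{$X=\{Wz:\ W\in\mathcal{W},\ z\in\mathbb{Z}^k,\ \|z\|^2\leqslant4k\}$}
\end{algorithm}

\begin{corollary}\label{cor:JL}
There is an absolute constant $\epsilon_0>0$ such that for $0<\epsilon\leqslant\epsilon_0$ and $N\geqslant\epsilon^{-20}$ one can construct, deterministically in time polynomial in $N$, a set of at most $N$ points on which every map with distortion $\epsilon$ needs $\Omega(\epsilon^{-2}\log N)$ dimensions.
\end{corollary}

\subsection{Comparison to Related Works}

The results relate to earlier bounds as follows; see also Table~\ref{tab:summary}.
\begin{enumerate}
\item For the RIP, the classical lower bounds are $k\log(\e n/k)$, from Gelfand widths, and $\epsilon^{-2}k$, from a Welch-type argument~\cite[Chapters 6 and 10]{FR}. Nelson and Nguyen~\cite{NN} proved $\epsilon^{-1}k\log(n/k)/\log(1/\epsilon)$. In the range where compression is possible, all three miss \eqref{eq:theta} by a factor of order at least $\min\{1/\epsilon,\log(\e n/k)\}$. Theorem~\ref{thm:rip} removes this gap.

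\item The last factor in \eqref{eq:ripbound} cannot be dropped. For $k<\log(1/\epsilon)$ the theorem gives $\Omega(\min\{n,k^2/\epsilon^2\})$, and DeVore's matrices~\cite{DeVore} have $O(k^2/\epsilon^2)$ rows when $n\leqslant\epsilon^{-O(1)}$. Hence \eqref{eq:ripbound} is tight unless $k<\log(1/\epsilon)$ and $n$ is superpolynomial in $1/\epsilon$. We do not settle that range. At $k=2$ it is the open problem on nearly orthogonal vectors, and \eqref{eq:ripbound} reduces to Alon's bound~\cite{Alon}.

\item H{\o}gsgaard et al.~\cite{HKLNS} use sparse vectors to bound the \emph{column sparsity} of an embedding from below, assuming that its dimension is at least of the Johnson--Lindenstrauss order. Theorem~\ref{thm:rip} is the companion bound on the \emph{dimension}. On sparse vectors with $k\geqslant\log(1/\epsilon)$, no matrix beats the sparse projections of~\cite{KN,Skorski} by more than a constant factor.

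\item The existence of sets that need $\Omega(\epsilon^{-2}\log N)$ dimensions is due to Larsen and Nelson~\cite{LN16,LN17}. Alon and Klartag~\cite{AK} extended the lower bound to all $\epsilon$, and Jain~\cite{Jain} proved the matching upper bound in the full range. These lower bounds cover smaller $\epsilon$ than Corollary~\ref{cor:JL}, but their sets come from counting or random choice. The best explicit example known to us was the simplex~\cite{Alon}, for which the known bound loses $\log(1/\epsilon)$. What Corollary~\ref{cor:JL} adds is explicitness with no loss. We do not know whether the sparse vectors themselves are hard for nonlinear maps.

\item Several ingredients are classical. Choosing one side of a bilinear form at random and the other side optimally is standard in discrepancy theory~\cite{ES}. Tensor powers are used as in~\cite{Welch,Alon}, and \eqref{eq:latala} is an easy case of Lata{\l}a's moment estimates~\cite{Latala}. That near-isometries are nearly linear goes back to John~\cite{John}. Unbiased rounding of inner products appears in~\cite{AK}, and composing matrices of limited independence in~\cite{KMN}.
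\end{enumerate}

\begin{table}[h]
\centering
\resizebox{0.99\linewidth}{!}{
\begin{tabular}{cllll}
\toprule
Source & Data set & Maps & Lower bound on $m$ & Analysis\\
\midrule
\cite{FR} & $k$-sparse vectors & linear & $k\log(\e n/k)+\epsilon^{-2}k$ & Widths, Welch bound\\
\cite{NN} & $k$-sparse vectors & linear & $\epsilon^{-1}k\log(n/k)/\log(1/\epsilon)$ & Nearly orthogonal vectors\\
\textbf{this work} & $k$-sparse vectors, $k\geqslant\log(1/\epsilon)$ & linear & $\epsilon^{-2}k\log(\e n/k)$ & Moments of random sums\\
\midrule
\cite{Alon} & simplex & any & $\epsilon^{-2}\log N/\log(1/\epsilon)$ & Tensor powers\\
\cite{LN16} & not explicit & linear & $\epsilon^{-2}\log N$ & Nets\\
\cite{LN17,AK} & not explicit & any & $\epsilon^{-2}\log N$ & Encoding\\
\textbf{this work} & Algorithm~\ref{alg:main} & any & $\epsilon^{-2}\log N$ & Linearization, nuclear norm\\
\bottomrule
\end{tabular}}
\caption{Lower bounds up to constant factors, for large $n$ and $N$.}
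\label{tab:summary}
\end{table}

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\langle M,T\rangle=\tr(M^TT)$. We have $|\langle M,T\rangle|\leqslant\|M\|_*\|T\|$, and for square $M$ the norm $\|M\|_*$ is the maximum of $\tr(MU)$ over orthogonal $U$. For a real random variable, $\|S\|_q=(\E|S|^q)^{1/q}$. The letters $C_1,C_2,\ldots$ denote absolute constants.

\begin{lemma}[\cite{Welch}]\label{lem:welch}
For unit vectors $v_1,\ldots,v_M\in\R^m$ and an integer $l\geqslant1$ we have $\sum_{a,b}\langle v_a,v_b\rangle^{2l}\geqslant M^2/\binom{m+l-1}{l}$.
\end{lemma}

The next lemma is the stopping argument of Kahane and Hoffmann-J{\o}rgensen; see~\cite{LT}.

\begin{lemma}\label{lem:iterate}
Let $S$ be a finite sum of iid symmetric random variables with values in $[-\epsilon,\epsilon]$. If $\Prob\{|S|\geqslant2\epsilon\}\leqslant\theta/2$, then $\Prob\{|S|\geqslant3\epsilon j\}\leqslant\theta^j$ for all integers $j\geqslant1$.
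\end{lemma}

\begin{proof}
By L\'evy's inequality, some partial sum reaches absolute value $2\epsilon$ with probability at most $\theta$. Restart the sum from zero each time this happens. Given the past, each further restart has probability at most $\theta$. Every piece has absolute value below $3\epsilon$, so $|S|\geqslant3\epsilon j$ requires at least $j$ restarts.
\end{proof}

To define $\mathcal{S}(a\times b,t)$, label the $ab$ entries by distinct elements $\alpha$ of a field of characteristic two with fewer than $2ab$ elements. Each polynomial $P$ of degree below $t$ over this field contributes the matrix with entries $(-1)^{\mathrm{Tr}\,P(\alpha)}$. The list has at most $(2ab)^t$ members, and the entries of a uniformly random member are $t$-wise independent uniform signs. The following standard estimate is proved in Appendix~\ref{app:signs}.

\begin{lemma}\label{lem:signs}
Let $W,W'$ be independent and uniform in $\mathcal{S}(a\times b,2p)$, where $1\leqslant p\leqslant b$. For every $a\times a$ matrix $Q$,
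\begin{align*}
\left(\E\|W^TQW'\|^2\right)^{1/2}\leqslant C_1b^{1/(2p)}\left(\sqrt b\,\|Q\|_F+b\|Q\|\right).
\end{align*}
\end{lemma}

Finally, let $g$ be a standard Gaussian vector. A square-integrable vector-valued function $F(g)$ is an orthogonal sum of Hermite components $F_l$ of degrees $l=0,1,\ldots$. If $h=\rho g+\sqrt{1-\rho^2}\,g'$ with $g'$ an independent copy of $g$, then
\begin{align}\label{eq:hermite}
\E\langle F(g),F(h)\rangle=\sum_l\rho^l\,\E\|F_l(g)\|^2.
\end{align}

\section{Proof of Theorem~\ref{thm:rip}}

Let $B$ be the matrix $A^TA$ with its diagonal replaced by zeros. We apply $B$ to a random sparse vector and bound the moments of one coordinate of the result from both sides. Put
\begin{align*}
\kappa=\lfloor k/2\rfloor,\qquad\Lambda=\log(\e n/k),\qquad L=\lceil\Lambda/7\rceil.
\end{align*}

\subsection{Step 1: Tails from Restricted Isometry}

If $x,y$ have disjoint supports of total size at most $k$, then \eqref{eq:rip} and polarization give
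\begin{align}\label{eq:bilinear}
|x^TBy|\leqslant\epsilon\|x\|\|y\|.
\end{align}
In particular $|B_{a,b}|\leqslant\epsilon$. Take uniform indices $b_1,\ldots,b_\kappa\in\{1,\ldots,n\}$ and uniform signs $r_1,\ldots,r_\kappa$, all independent, and set
\begin{align*}
y=\sum_{j=1}^{\kappa}r_je_{b_j},\qquad S_a=(By)_a=\sum_{j=1}^{\kappa}r_jB_{a,b_j}.
\end{align*}
The variable $\|y\|^2$ has mean $\kappa$ and variance $2\kappa(\kappa-1)/n$. By Chebyshev's inequality, $\Prob\{\|y\|^2>2\kappa\}\leqslant2/n$.

Suppose that $\|y\|^2\leqslant2\kappa$. Then fewer than $\kappa$ indices $a$ outside the support of $y$ have $|S_a|\geqslant2\epsilon$. Otherwise let $x$ be the restriction of $By$ to $\kappa$ such indices. We would have $\|x\|^2\geqslant4\kappa\epsilon^2$, while $\|x\|^2=x^TBy$ and \eqref{eq:bilinear} give $\|x\|^2\leqslant2\kappa\epsilon^2$.

The support of $y$ has at most $\kappa$ elements, so $\sum_a\Prob\{|S_a|\geqslant2\epsilon\}\leqslant2\kappa+2\leqslant2k$. Hence there is a set $J$ of at least $n/2$ indices such that
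\begin{align}\label{eq:tail}
\Prob\{|S_a|\geqslant2\epsilon\}\leqslant4k/n,\qquad a\in J.
\end{align}

\subsection{Step 2: Upper Bound on Moments}

We claim that
\begin{align}\label{eq:upper}
\|S_a\|_{2L}\leqslant9\epsilon,\qquad a\in J.
\end{align}
There are two cases.
\begin{enumerate}
\item Let $\Lambda\leqslant7$, so that $L=1$. By \eqref{eq:bilinear} with $x=e_a$, any $\kappa$ entries of row $a$ have sum of squares at most $\epsilon^2$. Thus $\E S_a^2=\frac{\kappa}{n}\sum_bB_{a,b}^2\leqslant\frac{\kappa}{n}\lceil\frac n\kappa\rceil\epsilon^2\leqslant2\epsilon^2$.

\item Let $\Lambda>7$. By \eqref{eq:tail}, Lemma~\ref{lem:iterate} applies with $\theta=8k/n=8\e^{1-\Lambda}\leqslant\e^{-\Lambda/2}$. For every $t\geqslant0$ it gives
\begin{align*}
\Prob\{|S_a|\geqslant3\epsilon(1+t)\}\leqslant\theta^{\lfloor1+t\rfloor}\leqslant\e^{-\Lambda t/2}.
\end{align*}
So $|S_a|$ is stochastically dominated by $3\epsilon(1+2Y/\Lambda)$, where $Y$ is standard exponential. Since $\|Y\|_{2L}\leqslant2L\leqslant\Lambda$, the claim follows.
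\end{enumerate}

\subsection{Step 3: Lower Bound on Moments}

The columns of $A$ have norms at most $\sqrt{3/2}$ and mutual distances at least $1$. Comparing volumes gives $n\leqslant(1+\sqrt6)^m\leqslant4^m$. Hence $\Lambda\leqslant2m$ and $L\leqslant m$.

Fix an integer $1\leqslant l\leqslant L$. Since $l\leqslant m$,
\begin{align}\label{eq:D}
D_l\triangleq\binom{m+l-1}{l}\leqslant\left(\frac{2\e m}{l}\right)^l.
\end{align}
Assume that $D_l\leqslant n/4$. Apply Lemma~\ref{lem:welch} to the normalized columns $v_a$ of $A$ with $a\in J$. It yields an index $a\in J$ with
\begin{align*}
\sum_{b\neq a}\langle v_a,v_b\rangle^{2l}\geqslant\frac{|J|}{D_l}-1\geqslant\frac{n}{4D_l}.
\end{align*}
For $b\neq a$ we have $|B_{a,b}|\geqslant\frac12|\langle v_a,v_b\rangle|$. So a single summand $\xi=r_1B_{a,b_1}$ of $S_a$ satisfies
\begin{align}\label{eq:single}
\|\xi\|_{2l}\geqslant\frac12(4D_l)^{-1/(2l)}\geqslant\frac1{10}\sqrt{\frac lm}.
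\end{align}

Now let $1\leqslant u\leqslant\kappa$ be an integer. By symmetry, every term in the multinomial expansion of $\E S_a^{2ul}$ is non-negative. Keep only the terms in which $u$ summands appear, each with exponent $2l$. This gives
\begin{align}\label{eq:latala}
\E S_a^{2ul}\geqslant\binom{\kappa}{u}\frac{(2ul)!}{((2l)!)^u}\left(\E\xi^{2l}\right)^u\geqslant\left(\frac\kappa u\right)^u\left(\frac u\e\right)^{2ul}\|\xi\|_{2l}^{2ul}.
\end{align}
If $l=1$ or $u=\kappa$, then \eqref{eq:single} and \eqref{eq:latala} combine into the Gaussian-type bound
\begin{align}\label{eq:lower}
\|S_a\|_{2ul}\geqslant\frac{1}{10\e}\sqrt{\frac{\kappa ul}{m}}.
\end{align}

\subsection{Aggregating Bounds}

Comparing \eqref{eq:upper} with \eqref{eq:lower}, we obtain
\begin{align}\label{eq:master}
m\geqslant10^{-5}\cdot\frac{\kappa ul}{\epsilon^2}
\end{align}
for all positive integers $u\leqslant\kappa$ and $l$ such that $ul\leqslant L$, $D_l\leqslant n/4$, and either $l=1$ or $u=\kappa$.

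Let $w=k+\log(1/\epsilon)$. We may assume that $m\leqslant n/4$ and $m\leqslant k^2L/(w\epsilon^2)$, since otherwise \eqref{eq:ripbound} already holds.
\begin{enumerate}
\item If $L<w$, take $l=1$ and $u=\min\{\kappa,L\}$. Then $D_1=m\leqslant n/4$ and $ul\geqslant\kappa L/w$.

\item If $L\geqslant w$, take $u=\kappa$ and $l=\lfloor L/w\rfloor$. Then $\kappa L/(2w)\leqslant ul\leqslant L$ and $m/l\leqslant2k^2/\epsilon^2$. Here $L\geqslant3$, so $\Lambda>14$. Using \eqref{eq:D} and $\log(4\e k^2)\leqslant2k$, we get
\begin{align*}
\log D_l\leqslant l\log\frac{4\e k^2}{\epsilon^2}\leqslant2wl\leqslant2L\leqslant\frac{4\Lambda}{7}\leqslant\Lambda-6\leqslant\log\frac n4.
\end{align*}
\end{enumerate}
In both cases \eqref{eq:master} gives $m\geqslant10^{-5}\kappa^2L/(2w\epsilon^2)$. As $\kappa\geqslant k/3$ and $L\geqslant\Lambda/7$, this proves \eqref{eq:ripbound}.\qed

\section{Proof of Theorem~\ref{thm:explicit}}

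We replace $f$ on each lattice by a linear map, and show that any two of these linear maps have nearly the correct inner products in nuclear norm. We then test them against the kernel of their average.

\subsection{Step 1: Properties of the Construction}

The unit cubes centred at the integer vectors with $\|z\|^2\leqslant4k$ lie in a ball of radius $\frac52\sqrt k$, so there are at most $11^k$ such vectors. The list $\mathcal{W}$ has at most $16n^8(2k^3)^{2p}$ members, and $(2k^3)^{2p}=\e^{O(\log^2k)}$. This proves the bound on $|X|$.

Let $W$ be uniform in $\mathcal{W}$. Put $V=W/\sqrt n$ if $n\leqslant k^2$, and $V=W/(k\sqrt n)$ otherwise. Rescale $X$ and $f$ by the same factor, so that the points of $X$ are the vectors $Vz$.

\begin{lemma}\label{lem:design}
Let $V'$ be an independent copy of $V$, and let $Q$ be any orthogonal projection in $\R^n$. Then
\begin{align*}
\E VV^T=\frac knI,\qquad\E\|V\|_F^4\leqslant3k^2,\qquad\left(\E\|V^TQV'\|^2\right)^{1/2}\leqslant C_2\sqrt{\frac kn}.
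\end{align*}
\end{lemma}

\begin{proof}
The first identity follows from pairwise independence of the entries of each factor.

If $n\leqslant k^2$, then $\|V\|_F^2=k$. Since $k^{1/(2p)}\leqslant\sqrt2$, Lemma~\ref{lem:signs} bounds the third quantity by $\sqrt2C_1(\sqrt{kn}+k)/n$. This suffices because $k\leqslant n$.

Let $n>k^2$. Given $R$, each entry of $HR$ is a sum of $k^2$ four-wise independent signs, so its fourth moment is at most $3k^4$. The triangle inequality in $L^2$, applied to the $nk$ squared entries of $V$, gives the second bound. For the third, put $Q_1=H^TQH'$. Pairwise independence and Lemma~\ref{lem:signs} with $b=k^2$ and four-wise independence give
\begin{align*}
\left(\E\|Q_1\|_F^2\right)^{1/2}&=k^2\|Q\|_F\leqslant k^2\sqrt n,\\
\left(\E\|Q_1\|^2\right)^{1/2}&\leqslant C_1\sqrt k\,(k\sqrt n+k^2)\leqslant2C_1k^{3/2}\sqrt n.
\end{align*}
Apply Lemma~\ref{lem:signs} again, to $R^TQ_1R'$ conditionally on $H,H'$. We get $(\E\|R^TQ_1R'\|^2)^{1/2}\leqslant C_2k^{5/2}\sqrt n$. Dividing by $k^2n$ finishes the proof.
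\end{proof}

\subsection{Step 2: Extension to Gaussian Inputs}

The set $X$ is symmetric, so we may define $f_0(x)=\frac12(f(x)-f(-x))$. Use the identity
\begin{align*}
2\langle a-b,c-d\rangle=\|a-d\|^2+\|b-c\|^2-\|a-c\|^2-\|b-d\|^2
\end{align*}
for the points $x,-x,y,-y$ and for their images. Together with \eqref{eq:JL} it yields
\begin{align}\label{eq:inner}
|\langle f_0(x),f_0(y)\rangle-\langle x,y\rangle|\leqslant\frac\epsilon2\left(\|x\|^2+\|y\|^2\right),\qquad x,y\in X.
\end{align}

In this step and the next, $V$ and $V'$ are arbitrary fixed members of the rescaled list, possibly equal. Write a non-zero $g\in\R^k$ as $g=t(g)u(g)$, where $t(g)=\|g\|/\sqrt k$ and $\|u(g)\|=\sqrt k$. Round each coordinate of $u(g)$ up or down to an integer, independently and without bias, and call the result $z(g)$. Then $\|z(g)\|\leqslant2\sqrt k$, so $Vz(g)\in X$. Averaging over the rounding only, define
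\begin{align*}
F_V(g)=t(g)\,\E_zf_0(Vz(g)),\qquad Y_V(g)=\E_z\|Vz(g)\|^2\leqslant\|Vu(g)\|^2+\tfrac14\|V\|_F^2.
\end{align*}
The function $F_V$ is odd and grows at most linearly. Averaging \eqref{eq:inner} over independent roundings gives, for all non-zero $g$ and $h$, equal or not,
\begin{align*}
|\langle F_V(g),F_{V'}(h)\rangle-\langle Vg,V'h\rangle|\leqslant\frac\epsilon2\,t(g)t(h)\left(Y_V(g)+Y_{V'}(h)\right).
\end{align*}

For standard Gaussian $g$, the factors $t(g)$ and $u(g)$ are independent, and $\E t(g)^4=1+2/k\in[1,3]$. Hence $\E\|Vu(g)\|^4\leqslant\E\|Vg\|^4\leqslant3\|V\|_F^4$. If $h$ is also standard Gaussian, H\"older's inequality gives
\begin{align*}
\E\,t(g)t(h)Y_V(g)\leqslant\sqrt3\left(\sqrt3+\tfrac14\right)\|V\|_F^2\leqslant4\|V\|_F^2.
\end{align*}
So for \emph{every} coupling of two standard Gaussian vectors $g,h$,
\begin{align}\label{eq:coupling}
\left|\E\langle F_V(g),F_{V'}(h)\rangle-\E\langle Vg,V'h\rangle\right|\leqslant2\epsilon\left(\|V\|_F^2+\|V'\|_F^2\right).
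\end{align}

\subsection{Step 3: Linearization in Nuclear Norm}

Split off the first Hermite component:
\begin{align*}
F_V(g)=A_Vg+G_V(g),\qquad A_V\triangleq\E\left[F_V(g)g^T\right]\in\R^{m\times k}.
\end{align*}
Since $F_V$ is odd, $G_V$ has only components of degree at least $3$. Let $w_l$ be the mean squared norm of the component of $F_V$ of degree $l$. Apply \eqref{eq:hermite} and \eqref{eq:coupling} with $V'=V$, for $\rho=1$ and $\rho=\frac12$:
\begin{align*}
\sum_lw_l\leqslant(1+4\epsilon)\|V\|_F^2,\qquad\sum_l2^{-l}w_l\geqslant\left(\tfrac12-4\epsilon\right)\|V\|_F^2.
\end{align*}
Subtracting twice the second inequality from the first cancels $w_1$ and gives $\frac34\sum_{l\geqslant3}w_l\leqslant12\epsilon\|V\|_F^2$. That is,
\begin{align}\label{eq:rigid}
\E\|G_V(g)\|^2\leqslant16\epsilon\|V\|_F^2.
\end{align}

Now take any $V,V'$ and the coupling $h=Ug$, where $U$ is orthogonal. Both $G_V(g)$ and $G_{V'}(Ug)$ are orthogonal to all linear functions of $g$, so the mixed terms vanish:
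\begin{align*}
\E\langle F_V(g),F_{V'}(Ug)\rangle=\tr(A_V^TA_{V'}U)+\E\langle G_V(g),G_{V'}(Ug)\rangle.
\end{align*}
By \eqref{eq:rigid}, the last term is at most $8\epsilon(\|V\|_F^2+\|V'\|_F^2)$ in absolute value. Also $\E\langle Vg,V'Ug\rangle=\tr(V^TV'U)$. Inserting this into \eqref{eq:coupling} and maximizing over $U$, we obtain
\begin{align}\label{eq:nuclear}
\|V^TV'-A_V^TA_{V'}\|_*\leqslant10\epsilon\left(\|V\|_F^2+\|V'\|_F^2\right).
\end{align}

\subsection{Aggregating Bounds}

Let $V,V'$ again be random and independent. Put $\Phi=\E[A_VV^T]\in\R^{m\times n}$, and let $Q$ be the orthogonal projection onto the kernel of $\Phi$. Then $\tr Q\geqslant n-m$. By independence and Lemma~\ref{lem:design},
\begin{align*}
\E\langle A_V^TA_{V'},V^TQV'\rangle&=\tr(\Phi Q\Phi^T)=0,\\
\E\langle V^TV',V^TQV'\rangle&=\tr\left(\E[VV^T]\,Q\,\E[V'V'^T]\right)=\frac{k^2}{n^2}\tr Q.
\end{align*}
Subtract the two lines. Then \eqref{eq:nuclear}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:design} give
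\begin{align*}
\frac{k^2}{n^2}(n-m)\leqslant10\epsilon\,\E\left[\left(\|V\|_F^2+\|V'\|_F^2\right)\|V^TQV'\|\right]\leqslant20\sqrt3\,C_2\,\epsilon k\sqrt{\frac kn}.
\end{align*}
This rearranges to \eqref{eq:explicit}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:JL}]
Take $k=\lfloor c_0\log N\rfloor$, with the absolute constant $c_0>0$ so small that $C^kk^8\leqslant N^{1/5}$. Take $n=\lfloor k/(2C\epsilon)^2\rfloor$. For small enough $\epsilon_0$ we have $2\leqslant k\leqslant n$. Algorithm~\ref{alg:main} lists at most $C^kk^8\epsilon^{-16}\leqslant N$ points and runs in time polynomial in $N$. By \eqref{eq:explicit}, $m\geqslant n/2=\Omega(\epsilon^{-2}\log N)$.
\end{proof}

\appendix

\section{Norm Bounds for Sign Matrices}\label{app:signs}

We prove Lemma~\ref{lem:signs}. Write $M=W^TQW'$ with $Q\neq0$, and let $\widetilde M$ be the same product for sign matrices $\widetilde W,\widetilde W'$ with fully independent entries.

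Let $g,g'$ be independent standard Gaussian vectors in $\R^a$. For a unit vector $u\in\R^b$ and any $v\in\R^a$ we have $\E\e^{\langle v,\widetilde Wu\rangle}\leqslant\e^{\|v\|^2/2}=\E\e^{\langle v,g\rangle}$. Apply this once to each factor. For unit vectors $u,u'$ and $0<\lambda\leqslant1/(2\|Q\|)$ we get
\begin{align*}
\E\e^{\lambda u^T\widetilde Mu'}\leqslant\E\e^{\lambda g^TQg'}=\prod_i(1-\lambda^2s_i^2)^{-1/2}\leqslant\e^{\lambda^2\|Q\|_F^2},
\end{align*}
where $s_i$ are the singular values of $Q$. The Chernoff bound with $\lambda=\min\{\sqrt t/\|Q\|_F,\,1/(2\|Q\|)\}$ gives
\begin{align*}
\Prob\left\{u^T\widetilde Mu'>2\sqrt t\,\|Q\|_F+2t\|Q\|\right\}\leqslant\e^{-t}.
\end{align*}
The unit sphere of $\R^b$ has a $\frac14$-net of at most $9^b$ points, and $\|\widetilde M\|$ is at most twice the maximum of $u^T\widetilde Mu'$ over pairs of net points. Since $81\leqslant\e^5$,
\begin{align*}
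\Prob\left\{\|\widetilde M\|>4\sqrt{5b+t}\,\|Q\|_F+4(5b+t)\|Q\|\right\}\leqslant\e^{-t},\qquad t\geqslant0.
\end{align*}
Integrating and using $p\leqslant b$, we obtain $(\E\|\widetilde M\|^{2p})^{1/(2p)}\leqslant C_1(\sqrt b\,\|Q\|_F+b\|Q\|)$.

Finally, $\tr((MM^T)^p)$ is a polynomial of degree $2p$ in the entries of $W$ and of degree $2p$ in the entries of $W'$. Its mean is therefore the same as under full independence, and
\begin{align*}
\left(\E\|M\|^2\right)^p\leqslant\E\tr\left((MM^T)^p\right)=\E\tr\left((\widetilde M\widetilde M^T)^p\right)\leqslant b\,\E\|\widetilde M\|^{2p}.
\end{align*}
Taking roots proves the lemma.\qed

\end{document}
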